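\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\P{\operatorname{\mathbf{P}}}
\def\R{\mathbb{R}}

\allowdisplaybreaks[4]

\begin{document}
\title{\textbf{A short proof of the joint limit law for maxima and minima of H\"{u}sler-Reiss type Gaussian triangular arrays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Lu and Peng studied the joint law of the maxima and minima of $n$ independent Gaussian pairs with correlations $1-m(i/n)/\log n$, where $m$ tends to zero, tends to infinity, or is a fixed positive continuous function. We give a short, self-contained proof of their limit theorem. In polar coordinates, the probability of leaving a rectangle is a sum of one explicit term per side, and the three cases are read off from this sum. When $m$ tends to infinity, the theorem needs a condition limiting the number of correlations near $-1$, and we find the necessary and sufficient one. Under further monotonicity or rate assumptions, the same sum gives the second-order expansions.

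{\bf Keywords.}~~Gaussian triangular array; H\"{u}sler-Reiss distribution; maxima and minima; polar coordinates; second-order expansion.
\end{quote}

\section{Introduction}
\label{sec1}

For each $n$, consider independent Gaussian vectors $(\xi_{ni},\eta_{ni})$, $1\le i\le n$, with standard normal components and correlations $\rho_{ni}$. The extremes of the $n$th row are
\[
\mathbf{M}_{n}=\Big(\max_{i\le n}\xi_{ni},\ \max_{i\le n}\eta_{ni}\Big),\qquad
\mathbf{m}_{n}=\Big(\min_{i\le n}\xi_{ni},\ \min_{i\le n}\eta_{ni}\Big).
\]
Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, put $\Lambda(x)=\exp(-e^{-x})$, and define $b_n$ by $1-\Phi(b_n)=1/n$. If $\rho_{ni}=\rho_n$ and $(1-\rho_n)\log n\to\lambda^2\in[0,\infty]$, then, by H\"{u}sler and Reiss (1989), $b_n(\mathbf{M}_n-b_n)$ has the limit distribution $H_\lambda=\exp(-V_\lambda)$, where
\begin{equation}\label{V}
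V_\lambda(x,y)=e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)+e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big).
\end{equation}
At $\lambda=0$ and $\lambda=\infty$ each term is defined by continuity in $\lambda$, so that $V_0(x,y)=e^{-\min(x,y)}$ and $V_\infty(x,y)=e^{-x}+e^{-y}$.

When the correlation varies along the row, the exponent becomes a mixture of the $V_\lambda$; see Engelke et al.\ (2015). For the model
\begin{equation}\label{model}
\rho_{ni}=1-\frac{m(i/n)}{\log n},\qquad 1\le i\le n,
\end{equation}
with $m$ positive and continuous on $[0,1]$, Liao and Peng (2016) obtained the limit
\begin{equation}\label{H}
H(x,y)=\exp\Big(-\int_0^1V_{\sqrt{m(t)}}(x,y)\,dt\Big).
\end{equation}
Maxima and minima were treated jointly by Davis (1979) for stationary sequences, and by Hashorva and Weng (2013) and Liao and Peng (2015) for arrays with $\rho_{ni}=\rho_n$. For higher-order expansions, see Nair (1981) and Hashorva et al.\ (2016). Lu and Peng (2016) took up the joint problem under \eqref{model}. Their main theorem concerns the limit of
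\[
P_n=\P(\mathbf{M}_n\le\mathbf{u}_n,\ \mathbf{m}_n\le\mathbf{v}_n),
\]
where $\mathbf{u}_n=(b_n+x_2/b_n,\,b_n+y_2/b_n)$ and $\mathbf{v}_n=(-b_n+x_1/b_n,\,-b_n+y_1/b_n)$. Three further theorems give the second-order terms.

The existing proof has several layers. The maxima are handled in Liao and Peng (2016) by conditioning on the height of one component, passing to the limit under the integral over that height, and then evaluating the limiting integral. Slepian's lemma supplies the cases $m\to0$ and $m\to\infty$. Lu and Peng quote these results and add estimates for the events where one component is large and the other is small. The recent derivation of \eqref{V} by Molchanov and Schmutz (2026, Section 2), for maxima of identically distributed pairs with $\lambda<\infty$, also conditions on the height, and evaluates the limit by exponential tilting.

The purpose of this note is to replace these layers by one identity. Rays from the origin cut the complement of a rectangle into four pieces, one behind each side. The Gaussian integral along a ray is elementary, so the height is integrated out exactly before any limit is taken. Each side then produces one term of \eqref{V} in its final form: two sides give the maxima and two give the minima. No limiting integral has to be evaluated, no comparison inequality or estimate of mixed events is needed, and the error is uniform over all correlations in $(-1,1)$. No result of extreme value theory is used.

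The polar formula itself is classical. It is the $T$-function of Owen (1956), and Craig (1991) used it for error probabilities of planar signal constellations. Radial representations also underlie the work of Hashorva (2005) on elliptical arrays. The contribution here is the observation that this formula, written in terms of arc length along the sides, displays the joint limit law directly. The inclusion-exclusion step is that of Lu and Peng, and averaging over the whole parameter range $[0,\infty]$ follows Engelke et al.\ (2015).

Section \ref{sec2} states the results and records where the statements of Lu and Peng need correction. Section \ref{sec3} contains the proofs.

\section{Main results}
\label{sec2}

Throughout, \eqref{model} is assumed and $x_1,y_1,x_2,y_2$ are arbitrary real numbers. In the regimes $m\to0$ and $m\to\infty$, the function $m$ depends on $n$ and takes values in $[0,2\log n]$, as in Remark 1 of Lu and Peng (2016). For $F=H_0,H_\infty$ or $H$, put
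\[
\widetilde F(x,y)=1-\Lambda(-x)-\Lambda(-y)+F(-x,-y).
\]

\begin{theorem}\label{th1}
The following assertions hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\max_{i\le n}m(i/n)\to0$, then $P_n\to H_0(x_2,y_2)\widetilde H_0(x_1,y_1)$.
\item[(ii)] Suppose that $\min_{i\le n}m(i/n)\to\infty$. Then $P_n\to H_\infty(x_2,y_2)\widetilde H_\infty(x_1,y_1)$ for all $x_1,y_1,x_2,y_2$ if and only if
\begin{equation}\label{cond}
\#\{i\le n:\ (1+\rho_{ni})\log n\le K\}=o(n)\qquad\text{for every }K>0.
\end{equation}
\item[(iii)] If $m$ is a fixed positive continuous function on $[0,1]$, then $P_n\to H(x_2,y_2)\widetilde H(x_1,y_1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (i) and (iii) are as in Theorem 1 of Lu and Peng (2016). Part (ii) is stated there without \eqref{cond}, and in that form it is false. For $m\equiv2\log n$ we have $\eta_{ni}=-\xi_{ni}$. At $x_1=y_1=x_2=y_2=0$ the event defining $P_n$ then forces $\max_i\xi_{ni}=b_n$, so $P_n=0$, while the asserted limit is positive. Since \eqref{cond} is necessary, part (ii) covers every array for which the original assertion is true. The condition holds whenever the correlations stay away from $-1$, and in particular in the examples of Lu and Peng.
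\end{remark}

\begin{corollary}\label{cor1}
Let $F=H_0$ in case (i), $F=H_\infty$ in case (ii) with \eqref{cond}, and $F=H$ in case (iii). Then
\[
\P\Big(\max_{i\le n}|\xi_{ni}|\le b_n+\frac{x+\log2}{b_n},\ \max_{i\le n}|\eta_{ni}|\le b_n+\frac{y+\log2}{b_n}\Big)\to F(x,y).
\]
\end{corollary}

The proof of Theorem \ref{th1} is precise enough to give a second-order term in each regime.

\begin{theorem}\label{th2}
Let $m$ be a fixed positive, continuous and monotone function on $[0,1]$, and put
\[
J(x,y)=e^{-x}\int_0^1\sqrt{m(t)}\,\varphi\Big(\sqrt{m(t)}+\frac{y-x}{2\sqrt{m(t)}}\Big)dt .
\]
Then
\begin{multline*}
\frac{2\log n}{\log\log n}\Big(P_n-H(x_2,y_2)\widetilde H(x_1,y_1)\Big)\\
\to H(x_2,y_2)\Big[J(x_2,y_2)\widetilde H(x_1,y_1)+J(-x_1,-y_1)H(-x_1,-y_1)\Big].
\end{multline*}
\end{theorem}

For the other two regimes, let $k(x)=(x^2+2x)e^{-x}$.

\begin{theorem}\label{th3}
If $(\log n)^2\max_{i\le n}m(i/n)\to0$, then
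\begin{align*}
&(4\log n)\Big(P_n-H_0(x_2,y_2)\widetilde H_0(x_1,y_1)\Big)\\
&\quad\to H_0(x_2,y_2)\Big[k(\min(x_2,y_2))\widetilde H_0(x_1,y_1)-k(-x_1)\Lambda(-x_1)-k(-y_1)\Lambda(-y_1)\\
&\hspace{3.6cm}+k(\min(-x_1,-y_1))H_0(-x_1,-y_1)\Big].
\end{align*}
\end{theorem}

\begin{theorem}\label{th4}
If $\min_{i\le n}(1-|\rho_{ni}|)\log n/\log\log n\to\infty$, then
\begin{align*}
&(4\log n)\Big(P_n-H_\infty(x_2,y_2)\widetilde H_\infty(x_1,y_1)\Big)\\
&\quad\to H_\infty(x_2,y_2)\Big[\big(k(x_2)+k(y_2)\big)\widetilde H_\infty(x_1,y_1)-k(-x_1)\Lambda(-x_1)-k(-y_1)\Lambda(-y_1)\\
&\hspace{3.6cm}+\big(k(-x_1)+k(-y_1)\big)H_\infty(-x_1,-y_1)\Big].
\end{align*}
\end{theorem}

\begin{remark}
These statements differ from Theorems 2--4 of Lu and Peng (2016) in three places. Their Theorem 2 prints $m(t)$ for the factor $\sqrt{m(t)}$ in front of $\varphi$, although their proof has the square root. Their Theorem 3 has the stronger assumption $(\log n)^4\max_i m(i/n)\to0$. Their Theorem 4 has $1-\rho_{ni}$ in place of $1-|\rho_{ni}|$. The two versions of this last assumption agree when the correlations stay away from $-1$. The example above shows that some restriction near $-1$ is needed, but we do not claim that the one in Theorem \ref{th4} is the weakest possible.
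\end{remark}

\section{Proofs}
\label{sec3}

Put $u_n(x)=b_n+x/b_n$ for $x\in(-\infty,\infty]$, and take $n$ so large that all levels $u_n(\cdot)$ below are positive. We set $V_\lambda(x,\infty)=V_\lambda(\infty,x)=e^{-x}$, with $e^{-\infty}=0$.

We may assume that $|\rho_{ni}|<1$. Indeed, the probabilities in question are continuous in the correlations, so values $\pm1$ can be moved inside $(-1,1)$ while changing both the correlations and the probabilities by at most $1/n$. This affects no hypothesis and no conclusion.

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
{\it One side.} Let $Z=(Z_1,Z_2)$ have independent standard normal components. Its direction is uniform and independent of $|Z|$, and $\P(|Z|>r)=e^{-r^2/2}$. Call $\{ra:\ a\in A,\ r>1\}$ the \emph{shadow} of a set $A\subset\R^2$. For $h>0$, the point $(h,s)$ has squared length $h^2+s^2$ and angle $\arctan(s/h)$. Hence, for any interval $I$, the probability that $Z$ lies in the shadow of $\{h\}\times I$ is
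\begin{equation}\label{shadow}
\frac1{2\pi}\int_Ie^{-(h^2+s^2)/2}\frac{h\,ds}{h^2+s^2}=\frac{\varphi(h)}{h}\,\mu_h(I),
\qquad\text{where}\quad \mu_h(I)=\int_I\frac{\varphi(s)\,ds}{1+s^2/h^2}.
\end{equation}
Since $\int s^2\varphi(s)\,ds=1$, the number $\mu_h(I)$ is within $h^{-2}$ of $\int_I\varphi$. The choice $h=b_n$, $I=\R$ gives $n\varphi(b_n)/b_n=1+O(b_n^{-2})$. Therefore $b_n^2\sim2\log n$ and, for fixed $z\in\R$ and $h=u_n(z)$,
\begin{equation}\label{side}
n\,\frac{\varphi(h)}{h}\,\mu_h(I)=e^{-z}\int_I\varphi(s)\,ds+O(b_n^{-2})\qquad\text{uniformly in }I.
\end{equation}

{\it Four sides.} Let $(x,y)=(x_2,y_2)$, $x'\in\{-x_1,\infty\}$ and $y'\in\{-y_1,\infty\}$. For $|\rho|<1$, let $p_n(\rho)$ be the probability that $(\xi,\eta)=(Z_1,\rho Z_1+\sqrt{1-\rho^2}\,Z_2)$ falls outside the rectangle
\[
(-u_n(x'),u_n(x)]\times(-u_n(y'),u_n(y)].
\]
The origin is an interior point, so up to a null set the complement is the disjoint union of the shadows of the sides. Put $\lambda_n(\rho)=b_n\sqrt{(1-\rho)/(1+\rho)}$ and
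\begin{equation}\label{corner}
c_n(z,w;\rho)=\frac{u_n(w)-\rho u_n(z)}{\sqrt{1-\rho^2}}
=\Big(1+\frac{z+w}{2b_n^2}\Big)\lambda_n(\rho)+\frac{w-z}{2\lambda_n(\rho)},
\end{equation}
with $c_n(z,\infty;\rho)=\infty$. The second equality is the identity $2(v-\rho u)=(1-\rho)(v+u)+(1+\rho)(v-u)$.

Linear maps send shadows to shadows. In the $Z$-plane, the side $\xi=u_n(x)$ is $\{u_n(x)\}\times I$, where $I$ runs from $-c_n(x,y';-\rho)$ to $c_n(x,y;\rho)$. The other sides are brought to this position by passing to $(\eta,\xi)$, $(-\xi,-\eta)$ and $(-\eta,-\xi)$, which have the same law as $(\xi,\eta)$. So \eqref{side} gives, uniformly in $|\rho|<1$,
\begin{equation}\label{key}
np_n(\rho)=\sum_{(z,w,w')}e^{-z}\Big[\Phi\big(c_n(z,w;\rho)\big)-\Phi\big(-c_n(z,w';-\rho)\big)\Big]+O(b_n^{-2}).
\end{equation}
The sum is over the four triples $(x,y,y')$, $(y,x,x')$, $(x',y',y)$, $(y',x',x)$. A triple with $z=\infty$ corresponds to an absent side and is omitted.

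{\it The limit.} By \eqref{key}, $np_n(\rho)$ is uniformly bounded. Thus the probability that the whole row lies in the rectangle is
\begin{equation}\label{G}
G_n(x',y')=\prod_{i=1}^n\big(1-p_n(\rho_{ni})\big)=e^{-S_n}+O(1/n),
\qquad S_n=\sum_{i=1}^np_n(\rho_{ni}),
\end{equation}
and inclusion-exclusion gives
\begin{equation}\label{IE}
P_n=G_n(\infty,\infty)-G_n(-x_1,\infty)-G_n(\infty,-y_1)+G_n(-x_1,-y_1).
\end{equation}
Consider a sequence $\rho_n$ such that
\begin{equation}\label{seq}
(1-\rho_n)\log n\to\lambda^2\in[0,\infty],\qquad(1+\rho_n)\log n\to\infty.
\end{equation}
As $b_n^2\sim2\log n$, we have $\lambda_n(\rho_n)\to\lambda$ and $\lambda_n(-\rho_n)\to\infty$. By \eqref{corner}, the bracket in \eqref{key} tends to $\Phi(\lambda+\frac{w-z}{2\lambda})$, or to $1$ if $w=\infty$. In other words,
\[
np_n(\rho_n)\to V_\lambda(x,y)+V_\lambda(x',y').
\]

Now take $\rho_n=\rho_{n,\lceil nt\rceil}$ with $0<t\le1$. In cases (i), (ii) and (iii), the first limit in \eqref{seq} holds with $\lambda=\lambda(t)$ equal to $0$, $\infty$ and $\sqrt{m(t)}$, respectively. The second holds for every $t$ in cases (i) and (iii). In case (ii), condition \eqref{cond} says that it holds in measure, hence almost everywhere along a subsequence of any given subsequence. By bounded convergence,
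\[
S_n=\int_0^1np_n(\rho_{n,\lceil nt\rceil})\,dt\to\int_0^1\big[V_{\lambda(t)}(x,y)+V_{\lambda(t)}(x',y')\big]dt.
\]
With $F=H_0$, $H_\infty$ and $H$, respectively, this means that
\begin{equation}\label{Glim}
G_n(x',y')\to F(x,y)F(x',y').
\end{equation}
Substitution in \eqref{IE} proves the three limits.

{\it Necessity of \eqref{cond}.} In case (ii), take $x_1=y_1=x_2=y_2=0$ and put
\[
q_n=\frac2n\sum_{i=1}^n\Phi\big(-\lambda_n(-\rho_{ni})\big)\in[0,1].
\]
Here $\min_i\lambda_n(\rho_{ni})\to\infty$. If exactly $j$ of $x',y'$ are finite, \eqref{key} gives $S_n=2+j(1-q_n)+o(1)$. Hence $P_n=e^{-2}(1-e^{q_n-1})^2+o(1)$, and convergence to $H_\infty(0,0)\widetilde H_\infty(0,0)=e^{-2}(1-e^{-1})^2$ forces $q_n\to0$. For large $n$, each index counted in \eqref{cond} has $\lambda_n(-\rho_{ni})^2\le3K$, and so contributes at least $2\Phi(-\sqrt{3K})/n$ to $q_n$. Thus \eqref{cond} holds.
\qed

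\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
By \eqref{Glim} for a symmetric rectangle, the limit is $F(x+\log2,y+\log2)^2$. This equals $F(x,y)$, because adding $\log2$ to both arguments halves $V_\lambda$.
\qed

\medskip
The remaining proofs share their last step. Let $\delta_n\to0$ with $n\delta_n\to\infty$. Suppose that, for some function $D$ with $D(\infty,\infty)=0$ and all four choices of $(x',y')$,
\begin{equation}\label{Sexp}
S_n=-\log\big[F(x,y)F(x',y')\big]-\delta_n\big[D(x,y)+D(x',y')\big]+o(\delta_n).
\end{equation}
Then \eqref{G} and \eqref{IE} show that $\big(P_n-F(x_2,y_2)\widetilde F(x_1,y_1)\big)/\delta_n$ tends to
\begin{multline*}
F(x_2,y_2)\Big[D(x_2,y_2)\widetilde F(x_1,y_1)-D(-x_1,\infty)\Lambda(-x_1)\\
-D(\infty,-y_1)\Lambda(-y_1)+D(-x_1,-y_1)F(-x_1,-y_1)\Big].
\end{multline*}
It therefore suffices to verify \eqref{Sexp} with the appropriate $\delta_n$ and $D$. All estimates below are uniform in $i$.

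\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Let $\delta_n=\log\log n/(2\log n)$. Taking logarithms in $n\varphi(b_n)/b_n\to1$ gives $b_n^2=2\log n-\log\log n+O(1)$, so
\[
\lambda_{ni}:=\lambda_n(\rho_{ni})=\sqrt{m(i/n)}\,(1-\delta_n/2)+O(1/\log n).
\]
For large $n$ these numbers stay in a compact subset of $(0,\infty)$. Since $\lambda_n(-\rho_{ni})=b_n^2/\lambda_{ni}$, the second $\Phi$ in \eqref{key} is eventually at most $\Phi(-b_n)=1/n$. By \eqref{corner} and \eqref{key},
\[
np_n(\rho_{ni})=V_{\lambda_{ni}}(x,y)+V_{\lambda_{ni}}(x',y')+O(1/\log n).
\]
For finite $x,y$, the relation $e^{-x}\varphi(\lambda+\frac{y-x}{2\lambda})=e^{-y}\varphi(\lambda+\frac{x-y}{2\lambda})$ yields the known formula
\[
\frac{\partial}{\partial\lambda}V_\lambda(x,y)=2e^{-x}\varphi\Big(\lambda+\frac{y-x}{2\lambda}\Big)>0;
\]
compare (3.6) in Molchanov and Schmutz (2026). Taylor's formula and the continuity of $m$ now give
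\[
\frac1n\sum_{i=1}^nV_{\lambda_{ni}}(x,y)=\frac1n\sum_{i=1}^nV_{\sqrt{m(i/n)}}(x,y)-\delta_nJ(x,y)+o(\delta_n).
\]
The first term on the right is a Riemann sum of a bounded monotone function, so it equals $-\log H(x,y)+O(1/n)$. The same applies to $(x',y')$ when both are finite, and otherwise $V_\lambda(x',y')$ does not depend on $\lambda$. Hence \eqref{Sexp} holds with $F=H$, where $D=J$ on $\R^2$ and $D=0$ if an argument is infinite.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
Let $\delta_n=1/(4\log n)$. We use the exact expression \eqref{shadow} for each side. Since $\mu_h(\R)=1-h^{-2}+O(h^{-4})$, a whole line at distance $h=u_n(z)$ would contribute to $np_n$ the amount
\begin{equation}\label{a}
a_n(z)=n\,\frac{\varphi(h)}h\,\mu_h(\R)
=\frac{e^{-z-z^2/(2b_n^2)}}{1+z/b_n^2}\cdot\frac{\mu_h(\R)}{\mu_{b_n}(\R)}
=e^{-z}-\delta_nk(z)+o(\delta_n).
\end{equation}
This recovers the expansion of Nair (1981). Set $a_n(\infty)=k(\infty)=0$.

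Call an endpoint $c$ of $I$ \emph{remote} if $c^2/\log\log n\to\infty$. The measure $\mu_h$ is symmetric and its density is at most $\varphi$. So the contribution of a side changes by $O(e^{-c^2/2})=o(\delta_n)$ when a remote endpoint is moved to $\pm\infty$ according to its sign. It also changes by $o(\delta_n)$ when an endpoint of size $o(\delta_n)$ is moved to $0$.

By assumption, $\lambda_n(\rho_{ni})=o(\delta_n)$, and $\lambda_n(-\rho_{ni})\ge b_n$ for large $n$. By \eqref{corner}, every lower endpoint is remote and negative. The upper endpoint $c_n(z,w;\rho_{ni})$ is remote with the sign of $w-z$ if $w\ne z$, and is $o(\delta_n)$ if $w=z$. Up to $o(\delta_n)$, the side therefore contributes $a_n(z)$, $a_n(z)/2$ or $0$ according as $z<w$, $z=w$ or $z>w$. Thus
\[
np_n(\rho_{ni})=a_n(\min(x,y))+a_n(\min(x',y'))+o(\delta_n),
\]
and \eqref{a} gives \eqref{Sexp} with $F=H_0$ and $D(x,y)=k(\min(x,y))$.
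\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.}
Keep the notation of the preceding proof. Since $\lambda_n(\pm\rho_{ni})^2\ge b_n^2(1-|\rho_{ni}|)/2$, the assumption and \eqref{corner} show that all endpoints are remote, the upper ones positive and the lower ones negative. Hence
\[
np_n(\rho_{ni})=a_n(x)+a_n(y)+a_n(x')+a_n(y')+o(\delta_n),
\]
and \eqref{a} gives \eqref{Sexp} with $F=H_\infty$ and $D(x,y)=k(x)+k(y)$.
\qed

\end{document}
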